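# A Mean-Value Proof that the Gradient-based Nikaido-Isoda Function is a Merit Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gradient-based Nikaido-Isoda (GNI) function of a game adds up what each player gains from one unilateral gradient step. The main theorem of Raghunathan, Cherian and Jha (2019) states that its zeros are exactly the stationary Nash points, and exactly the Nash equilibria when the costs are convex. Existing proofs first estimate each player's gain by integrating a Taylor remainder. We show that no such estimate is needed: one application of the mean value theorem and the expansion of a square determine the sign of the gain. The proof covers the full stepsize range and uses no second derivatives. For completeness, we also recover the error bounds and convergence rates for GNI from a single further inequality.

## 1. Introduction

Consider $N$ players, where player $i$ chooses $x_i\in\mathbb R^{n_i}$ and pays $f_i(\boldsymbol x)$, with $\boldsymbol x=(x_1,\dots,x_N)\in\mathbb R^n$. Writing $\boldsymbol x_{-i}$ for the choices of the other players, the problem is to

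$$
\text{find } \boldsymbol x^\star \text{ such that } f_i(\boldsymbol x^\star)\le f_i(u,\boldsymbol x^\star_{-i})\quad\text{for all } i \text{ and all } u\in\mathbb R^{n_i}. \tag{1}
$$

The solutions of (1) form the set $\mathcal S^{NE}$ of *Nash equilibria*. Their first-order counterparts are the *stationary Nash points*,

$$
\mathcal S^{SNP}=\{\boldsymbol x \mid \nabla_i f_i(\boldsymbol x)=0 \text{ for } i=1,\dots,N\},
$$

where $\nabla_i$ is the gradient in $x_i$. All norms are Euclidean.

Raghunathan et al. (2019) introduced the GNI function to turn the search for such points into one minimization problem. Their Theorem 1, which they designate as their main result, justifies this by identifying the zero set of the function with $\mathcal S^{SNP}$.

This paper gives a simpler proof of that theorem (§3). A gradient step can fail to lower a cost only if the gradient, somewhere before the end of the step, has no positive component along its initial value $g$. The gradient must then have changed by at least $\|g\|$, and the step is too short for that.

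The curvature properties of GNI follow without Hessian calculations (§3.1, §3.2). The quantitative results are treated separately (§4), and nothing in §3 depends on them.

## 2. Related Work

The GNI function is a local version of the gap function of Nikaido & Isoda (1955). Raghunathan et al. (2019) characterize its zeros through a two-sided error bound. They prove that bound by a second-order Taylor expansion with integral remainder, after converting the Lipschitz assumption into a bound on the Hessian.

Dou et al. (2019) extend the theorem to mixed strategies. They use the textbook descent lemma, which avoids the Hessian but applies the Cauchy-Schwarz inequality under an integral along the step. Theirs is the simplest proof for GNI that we know in the literature. The descent lemma for a function $f$ with $L$-Lipschitz gradient can also be obtained from the convexity of $\frac L2\|\cdot\|^2-f$, to which it is equivalent (Bauschke et al., 2017).

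The closest ideas to ours come from line search. Armijo (1966) uses the mean value theorem to show that a step of size $\eta$ along $-g=-\nabla f(x)$ gains at least $\eta(1-\eta L)\|g\|^2$. This bound is zero at $\eta=1/L$, a stepsize that the GNI theorem includes. Curry (1944) steps to the first stationary point along the descent ray. Lower bounds on such steps in terms of $L$ are standard; see the proof of Theorem 3.2 in Nocedal & Wright (2006).

Our proof is a qualitative form of these classical arguments, and we claim no new fact about gradient steps. The observation is that this form already gives the whole GNI theorem, so that the descent estimate can be dropped.

The inequality used in §4 appears as (2.3) in Friedlander & Schmidt (2012). Our derivation uses the observation of Lee et al. (2016) that a proximal step for $-f$ undoes a gradient step for $f$. The linear-rate argument is due to Polyak (1963); see also Karimi et al. (2016).

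## 3. Gradient-based Nikaido-Isoda Function

Let $\boldsymbol y(\boldsymbol x;i,t)=(x_i-t\nabla_i f_i(\boldsymbol x),\,\boldsymbol x_{-i})$ be the point reached when player $i$ alone takes a gradient step of size $t$. The GNI function is

$$
V(\boldsymbol x;\eta)=\sum_{i=1}^N V_i(\boldsymbol x;\eta),\qquad V_i(\boldsymbol x;\eta)=f_i(\boldsymbol x)-f_i(\boldsymbol y(\boldsymbol x;i,\eta)). \tag{2}
$$

The following assumption is in force throughout.

**Assumption 1.** *There is $L_f>0$ such that, for every $i$ and $\boldsymbol x_{-i}$, the function $f_i(\cdot,\boldsymbol x_{-i})$ is differentiable with $L_f$-Lipschitz gradient.*

This is weaker than the assumption of Raghunathan et al. (2019), who require $f_i\in C^2$ with $L_f$-Lipschitz full gradient.

**Lemma 1.** *Let $0<\eta\le 1/L_f$. If $V_i(\boldsymbol x;\eta)\le0$, then $\nabla_i f_i(\boldsymbol x)=0$.*

*Proof.* Put $g=\nabla_i f_i(\boldsymbol x)$. By the mean value theorem, $V_i(\boldsymbol x;\eta)=\eta\, g^Th$, where $h=\nabla_i f_i(x_i-tg,\boldsymbol x_{-i})$ for some $0<t<\eta$. Hence $g^Th\le0$, and

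$$
\|g\|^2\;\le\;\|g\|^2-2g^Th+\|h\|^2\;=\;\|g-h\|^2\;\le\;(tL_f)^2\|g\|^2 .
$$

Since $tL_f<1$, this forces $g=0$. ∎

The main theorem follows by summing over the players.

**Theorem 1** (Raghunathan et al., 2019). *For every $0<\eta\le1/L_f$, the function $V(\cdot\,;\eta)$ is nonnegative and*

$$
\{\boldsymbol x\mid V(\boldsymbol x;\eta)=0\}=\mathcal S^{SNP}.
$$

*If each $f_i$ is convex in $x_i$, this set equals $\mathcal S^{NE}$. In either case, when the set is nonempty, it is the set of global minimizers of $V(\cdot\,;\eta)$.*

*Proof.* If $\nabla_i f_i(\boldsymbol x)=0$, player $i$ does not move and $V_i(\boldsymbol x;\eta)=0$. Otherwise $V_i(\boldsymbol x;\eta)>0$ by Lemma 1. Thus $V\ge0$, with equality exactly on $\mathcal S^{SNP}$, which also gives the claim about minimizers. A differentiable convex function is minimized exactly where its gradient vanishes. Applying this to each $f_i(\cdot,\boldsymbol x_{-i})$ gives $\mathcal S^{SNP}=\mathcal S^{NE}$ in the convex case. ∎

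This completes the proof. Compared with the descent-lemma proof, it omits the integral representation, the Cauchy-Schwarz inequality and the evaluation of the remainder. Compared with the original proof, it also omits the Hessian. The Lipschitz condition is used at one pair of points, and the endpoint $\eta=1/L_f$ is covered because the mean value point lies strictly inside the step.

The original statement uses "global minimizers" to mean zeros of $V$. Theorem 1 makes explicit the nonemptiness that this identification requires. It cannot be dropped: for $N=1$ and $f_1(x)=x$ we have $V\equiv\eta$, so every point is a minimizer although $\mathcal S^{SNP}=\emptyset$.

From here on, we fix $0<\eta\le1/L_f$ and omit it from the notation.

### 3.1. GNI has No Negative Curvature at Stationary Nash Points

Every $\boldsymbol x^\star\in\mathcal S^{SNP}$ minimizes $V$. Therefore $\nabla^2V(\boldsymbol x^\star)\succeq0$ whenever $V$ is twice differentiable at $\boldsymbol x^\star$. This recovers Lemma 2 of Raghunathan et al. (2019), which they derive from a formula for $\nabla^2V$ involving third derivatives of the costs.

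### 3.2. Convexity of GNI for Quadratic Games

Let $f_i$ be quadratic, not necessarily convex. Then $\boldsymbol y(\boldsymbol x;i,\eta)$ is affine in $\boldsymbol x$, so $V_i$ is a nonnegative polynomial of degree at most two. Such a polynomial is convex, since it would tend to $-\infty$ along any direction of negative curvature.

## 4. Descent Algorithms for GNI

Error bounds and rates depend on the size of the gain as well as its sign. The following known form of the descent lemma supplies all of them.

**Lemma 2.** *Let $\phi:\mathbb R^m\to\mathbb R$ have $L$-Lipschitz gradient, let $0<s\le1/L$, and put $g=\nabla\phi(x)$. For every $d\in\mathbb R^m$,*

$$
\phi(x)-\phi(x-sd)\ge\frac s2\left(\|g\|^2-\|d-g\|^2\right). \tag{3}
$$

*Proof.* Let $H(u)=\frac12\|u-x+sg\|^2-s\phi(u)$. For every $v$ and $t\ge0$,

$$
\frac{d}{dt}H(x+tv)=t\|v\|^2-s\,v^T\big(\nabla\phi(x+tv)-g\big)\ge t(1-sL)\|v\|^2\ge0 .
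$$

Hence $H(x)\le H(x-sd)$, which rearranges to (3). ∎

Take $s=\eta$ and $d=\nabla_i f_i(\boldsymbol x)$, first with $\phi=f_i(\cdot,\boldsymbol x_{-i})$ and then with its negative. This gives the error bounds in Lemma 1 of Raghunathan et al. (2019):

$$
\frac\eta2\|\nabla_i f_i(\boldsymbol x)\|^2\le V_i(\boldsymbol x)\le\frac{3\eta}2\|\nabla_i f_i(\boldsymbol x)\|^2. \tag{4}
$$

Now fix $0\le\tau<1$ and consider the iteration

$$
\boldsymbol x^{k+1}=\boldsymbol x^k-\rho\, d^k,\qquad \|d^k-g^k\|\le\tau\|g^k\|,\qquad g^k=\nabla V(\boldsymbol x^k). \tag{5}
$$

The case $\tau=0$ is gradient descent, the subject of their Theorem 2. The case $\tau>0$ includes their secant method under the hypothesis of their Theorem 3. We treat both at once by viewing a short step as an inexact step of size $1/L_V$.

**Theorem 2.** *Let $V$ have $L_V$-Lipschitz gradient and let $0<\rho\le1/L_V$. Put $q=1-\rho L_V(1-\tau)$ and $c=(1-q^2)/(2L_V)>0$. Then $g^k\to0$, every accumulation point of (5) is stationary for $V$, and*

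$$
\min_{0\le k\le K}\|g^k\|^2\le\frac{V(\boldsymbol x^0)}{c\,(K+1)} .
$$

*If also $\|\nabla V\|^2\ge2\mu V$ for some $\mu>0$, then $V(\boldsymbol x^{k+1})\le\theta V(\boldsymbol x^k)$ with $\theta=\max\{0,1-2\mu c\}<1$, and $\boldsymbol x^k$ converges at a geometric rate to a point of $\mathcal S^{SNP}$.*

*Proof.* Put $\beta=\rho L_V\in(0,1]$. Then

$$
\|\beta d^k-g^k\|\le\beta\|d^k-g^k\|+(1-\beta)\|g^k\|\le q\|g^k\|.
$$

Lemma 2 with $\phi=V$, $s=1/L_V$ and $d=\beta d^k$ gives

$$
V(\boldsymbol x^k)-V(\boldsymbol x^{k+1})\ge c\,\|g^k\|^2. \tag{6}
$$

Since $V\ge0$, summation yields $\sum_k\|g^k\|^2\le V(\boldsymbol x^0)/c$. Together with the continuity of $\nabla V$, this proves the first assertions.

Under the additional hypothesis, (6) gives $V(\boldsymbol x^{k+1})\le\theta V(\boldsymbol x^k)$. It also gives $c\|g^k\|^2\le V(\boldsymbol x^k)$, so

$$
\|\boldsymbol x^{k+1}-\boldsymbol x^k\|\le2\rho\|g^k\|\le2\rho\sqrt{V(\boldsymbol x^0)/c}\;\theta^{k/2}.
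$$

The iterates therefore converge at a geometric rate. Their limit is a zero of $V$ by continuity, and it lies in $\mathcal S^{SNP}$ by Theorem 1. ∎

The range $0<\rho\le1/L_V$ contains the stepsizes of both original theorems. Our constant equals $\rho(1-\tau)-\frac12L_V\rho^2(1-\tau)^2$. The original has $(1+\tau)^2$ in the last term, so no rate is lost.

The original statements also assert convergence of $\boldsymbol x^k$ to a stationary point without the hypothesis $\|\nabla V\|^2\ge2\mu V$. Their proofs establish the bound on $\min_k\|g^k\|^2$, and the literal assertion is false. Take $N=1$ and $f_1(x)=\log(1+e^x)$, and write $\sigma=f_1'$ and $y=x-\eta\sigma(x)<x$. The functions $\sigma,\sigma',\sigma''$ are bounded, so $V'$ is Lipschitz. Yet $V$ has no stationary point, because

$$
V'(x)=\sigma(x)-\sigma(y)+\eta\,\sigma'(x)\sigma(y)>0 .
$$

### 4.1. Quadratic Objectives

For quadratic games that have a stationary Nash point, the additional hypothesis of Theorem 2 holds automatically.

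**Corollary 1.** *Let each $f_i$ be quadratic with $\|\nabla^2f_i\|\le L_f$, and suppose $\mathcal S^{SNP}\ne\emptyset$. For $\rho=1/(3NL_f)$, the iterates (5) converge at a geometric rate to a point of $\mathcal S^{SNP}$. This point is a Nash equilibrium if each $f_i$ is convex in $x_i$.*

*Proof.* Choose $\bar{\boldsymbol x}\in\mathcal S^{SNP}$. By Theorem 1 and §3.2, $V(\boldsymbol x)=\frac12(\boldsymbol x-\bar{\boldsymbol x})^TA(\boldsymbol x-\bar{\boldsymbol x})$ with $A\succeq0$. Combining (4) with $\|\nabla_if_i(\boldsymbol x)\|\le L_f\|\boldsymbol x-\bar{\boldsymbol x}\|$ gives $A\preceq3NL_fI$, so we may take $L_V=3NL_f$. Let $\mu$ be the least positive eigenvalue of $A$, or any positive number if $A=0$. Then $A^2\succeq\mu A$, which says that $\|\nabla V\|^2\ge2\mu V$. Theorems 1 and 2 now apply. ∎

## 5. Conclusions

The merit-function property of GNI depends only on the sign of each player's gain, and the mean value theorem determines that sign directly. This proves the main theorem of Raghunathan et al. (2019) on its full stepsize range, under weaker smoothness and without a descent estimate. Such an estimate is needed only for the error bounds and convergence results, where one inequality covers both the exact and the inexact method.
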